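\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcon}{\mathcal{F}_{\mathcal{K}_{\mathrm{con}}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gm}{\gamma}
\newcommand{\ld}{\lambda}
\newcommand{\dt}{\delta}

\begin{document}

\title{Loss Bounds for Multiple Kernel Learning\\ that Do Not Depend on the Number of Base Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We show that the statistical cost of multiple kernel learning is one training example per \emph{active} kernel, however many base kernels there are. The result concerns the usual convex algorithm with one change: the margin required of each training example is drawn at random. Suppose that $d$ kernels receive non-zero weight on a sample of size $m$. For separable data with radius $R$ and margin $\gm$, the error is $O((d+R^2/\gm^2+\ln(1/\dt))/m)$ with probability $1-\dt$. For arbitrary data, the generalisation gap of the margin loss \emph{equals} $d/m$, up to a single kernel term, a cross term and a confidence term. No assumption is made on the distribution or on the correlations between the kernels. This gives the additive bound withdrawn in~\cite{hsm-11}, for the learned classifier, with the logarithm of the number of kernels removed and $2d/m$ added. We also show that such bounds are false without the randomisation.
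\end{abstract}

\section{Introduction}

Multiple kernel learning (MKL) trains a large margin classifier together with a convex combination of $p$ base kernels~\cite{lcbgj-04,blj-04}. The basic statistical question is how much is paid for learning the kernel. Hussain and Shawe-Taylor~\cite{hs-11} stated a bound in which $\ln p$ is \emph{added} to the margin complexity $R^2/\gm^2$ of a single kernel. With Marchand~\cite{hsm-11} they corrected the proof, and found that the two quantities \emph{multiply}, as in~\cite{cmr-10,kst-12}. The product cannot be avoided by bounds that hold for all classifiers in the MKL class, because this class contains voting classifiers, for which lower bounds are known~\cite{gklmn-19,ls-25}.

The note~\cite{hsm-11} closes by suggesting that some additivity can be recovered by charging for the number $d$ of kernels in the final solution. In Theorem~2 of~\cite{hs-11} this charge is $d\ln p$, the cost of naming the active kernels.

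In this paper we show that the charge is $d$, and that $p$ need not appear at all. We analyse the solution of the MKL optimisation problem when each training example is given its own random target margin. For separable data we prove the radius--margin bound
\[
\err(f)\ \le\ \frac{c}{m}\left(d+\frac{R^2}{\gm^2}+\ln\frac1\dt\right)
\]
with an absolute constant $c$ (Theorem~\ref{thm:hard}). For arbitrary data we bound the generalisation gap from above \emph{and from below}, and $d/m$ has coefficient one in both bounds (Theorem~\ref{thm:soft}). For support vector regression with a bounded unimodal noise density, the same result holds with no randomisation (Theorem~\ref{thm:reg}).

The proofs take no union bound over kernels. The main step is a volume argument. It shows that the number of examples lying exactly on their margins is $d$, up to single kernel terms, even when all the feature spaces have infinite dimension.

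\section{Detailed proof}

\subsection{Preliminaries}

Let $\{(x_i,y_i)\}_{i=1}^m$ be drawn iid from a distribution $\Dcal$ on $\Xcal\times\{-1,+1\}$. The \emph{true error} and the \emph{empirical margin error} of a function $f$ are
\[
\err(f)=\Pr_{(x,y)\sim\Dcal}\big(yf(x)\le0\big),\qquad
\herr^\gm(f)=\frac1m\big|\{i: y_if(x_i)<\gm\}\big| .
\]
Let $\kappa_1,\dots,\kappa_p$ be measurable kernels with feature maps $\phi_1,\dots,\phi_p$, and assume throughout that $\kappa_j(x,x)\le R^2$ for all $j$ and $x$. For $w=(w_1,\dots,w_p)$ we write
\[
f_w(x)=\sum_{j=1}^p\langle w_j,\phi_j(x)\rangle,\qquad \|w\|=\sum_{j=1}^p\|w_j\|_2 .
\]
The class $\Fcon=\{f_w:\|w\|\le1\}$ consists of the functions that have norm at most one for some convex combination $\kappa^\ld=\sum_j\ld_j\kappa_j$; see~\cite{hsm-11}. The \emph{MKL margin} of the sample is
\[
\gm_*=\max_{f\in\Fcon}\ \min_{1\le i\le m}\ y_if(x_i).
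\]

\begin{definition}[MKL with target margins]\label{def:mkl}
An \emph{example} is a triple $(x,y,b)$, where $b>0$ is its target margin. Given $m$ examples and $C\in(0,\infty]$, consider the problem
\begin{equation}\label{eq:primal}
\min_w\ \frac12\|w\|^2+C\sum_{i=1}^m\big(b_i-y_if_w(x_i)\big)_+ .
\end{equation}
For $C=\infty$ this means minimising $\frac12\|w\|^2$ subject to $y_if_w(x_i)\ge b_i$ for all $i$, which is feasible exactly when $\gm_*>0$. The \emph{solution} is the minimiser $w$ for which $(\|w_1\|_2,\dots,\|w_p\|_2)$ is lexicographically largest. We put $f=f_w$ and
\[
J=\{j:w_j\ne0\},\qquad d=|J|,\qquad T=\{i:y_if(x_i)=b_i\}.
\]
Kernels in $J$ are called \emph{active}, and examples in $T$ are called \emph{tight}.
\end{definition}

When all the $b_i$ are equal, \eqref{eq:primal} is the usual MKL problem~\cite{blj-04,rbcg-08} without an offset. We will draw the $b_i$ at random, independently of each other and of the sample. The lexicographic rule matters only when the minimiser is not unique.

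We recall the optimality conditions. Each $w_j$ of a minimiser lies in the span of the $\phi_j(x_i)$, so the problem is finite dimensional. Written with slack variables it has affine constraints, so strong duality holds and the dual optimum is attained. Let
\[
Q_j=[y_iy_k\kappa_j(x_i,x_k)]_{i,k=1}^m,\qquad Q^\ld=\sum_j\ld_jQ_j,\qquad
v_j=\sum_i\alpha_iy_i\phi_j(x_i),\qquad N=\max_j\|v_j\|_2 .
\]
We have $\frac12\|w\|^2-\sum_j\langle w_j,v_j\rangle\ge\frac12\|w\|^2-N\|w\|\ge-\frac12N^2$, with equality exactly under condition (K1) below. Hence the dual problem is
\begin{equation}\label{eq:dual}
\max_{\alpha\in\Reals^m,\ 0\le\alpha_i\le C}\ \langle\alpha,b\rangle-\frac12\max_{1\le j\le p}\alpha^\top Q_j\alpha .
\end{equation}
Put $u_i=y_if_w(x_i)$. A vector $w$ and a dual feasible $\alpha$ are both optimal if and only if
\begin{itemize}
\item[(K1)] $w_j=\ld_jv_j$ for all $j$, for some probability vector $\ld$ supported on $\{j:\|v_j\|_2=N\}$;
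\item[(K2)] $u_i\ge b_i$ whenever $\alpha_i<C$, and $u_i\le b_i$ whenever $\alpha_i>0$.
\end{itemize}
In that case
\begin{equation}\label{eq:kkt}
u=Q^\ld\alpha,\qquad \|w_j\|_2=\ld_jN,\qquad \|w\|^2=N^2=\langle\alpha,u\rangle .
\end{equation}
Fix any dual optimum $\alpha$. If $N=0$, the only minimiser is $w=0$. Otherwise (K1) and (K2) are linear conditions on $\ld$, and the minimisers correspond one to one to the points of a polytope $\Lambda$. The solution corresponds to the lexicographically largest point of $\Lambda$. In particular it exists and is unique.

\begin{theorem}\label{thm:basic}
Let $f$ be the solution for a list of examples.
\begin{itemize}
\item[(a)] We have $d\le|T|+1$.
\item[(b)] Adding or deleting an example with $yf(x)>b$ does not change the solution.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $d\ge|T|+2$, there is a vector $\mu\ne0$ supported on $J$ with $\sum_j\mu_j=0$ and $(Q^\mu\alpha)_i=0$ for all $i\in T$. For small $\eta>0$, both $\ld+\eta\mu$ and $\ld-\eta\mu$ lie in $\Lambda$. One of them is lexicographically larger than $\ld$, which is a contradiction.

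(b) If the example is in the list, its dual variable is zero by (K2). If it is being added, give it the dual variable zero. In both cases the same $w$ and $\alpha$ satisfy (K1) and (K2) with and without the example. If $N=0$ we are done. Otherwise let $\Lambda\subseteq\Lambda'$ be the polytopes with and without the example. They differ by one linear inequality, which is strict at $\ld$. If $\ld$ is largest in $\Lambda'$, then it is largest in $\Lambda$. Conversely, if some $\ld'\in\Lambda'$ is larger than $\ld$, then so is $\ld+\eta(\ld'-\ld)$, which lies in $\Lambda$ for small $\eta>0$.
\end{proof}

\subsection{From support vectors to risk}

Theorem~\ref{thm:basic}(b) says that the examples with $yf(x)\le b$ form a stable compression set~\cite{bhmz-20}. Campi and Garatti~\cite{cg-23} showed that the size of such a set can estimate the risk from both sides. The next theorem is a version of their result. We prove it here in the form that we need.

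\begin{theorem}[after \cite{cg-23}]\label{thm:count}
Let $S_0$ be a fixed finite list of examples, let $S$ consist of $m\ge1$ examples drawn iid from a distribution $P$, and let $f$ be the solution for $S_0$ and $S$ together. Let $s$ be the number of examples in $S$ with $yf(x)\le b$, and let $V=P\{(x,y,b):yf(x)\le b\}$. If the problem is infeasible, put $s=m$ and $V=1$. For any $L>0$, each of the following holds with probability at least $1-e^{-L}$:
\[
\text{(i)}\ \ V\le\frac{2(s+L)}{m},\qquad
\text{(ii)}\ \ V\le\frac sm+2\sqrt{\frac Lm},\qquad
\text{(iii)}\ \ V\ge\frac{s-1}{m}-2\sqrt{\frac Lm}.
\]
\end{theorem}

\begin{proof}
Call an example \emph{critical} for a list if $yf(x)\le b$, where $f$ is the solution for that list together with $S_0$. If there is no solution, call every example critical. Let $I$ be a set of indices and $S_I$ the corresponding sublist. By Theorem~\ref{thm:basic}(b), the members of $S$ that are critical for $S$ are those indexed by $I$ if and only if the members of $S$ that are critical for $S_I$ are those indexed by $I$. When this happens, $S$ and $S_I$ give the same value of $V$.

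Let $\nu_k$ be the law of $V$ for a random list of length $k$, restricted to the event that all $k$ members are critical. It follows that a random list of any length $n\ge0$ satisfies
\[
\Pr(s=k,\ V\in dv)=\binom nk(1-v)^{n-k}\,\nu_k(dv),\qquad 0\le k\le n .
\]
These measures have total mass one. Therefore, for our list of length $m$, the variable
\[
X_n=\binom ns\binom ms^{-1}(1-V)^{n-m}\qquad(\text{with }X_n=0\text{ if }s>n)
\]
has expectation at most one. It is well defined because $V<1$ almost surely on the event $s<m$. By Markov's inequality, for each fixed $n$ we have $X_n\le e^L$ with probability at least $1-e^{-L}$.

Take $n=m-r$ with $1\le r\le m$. If $s\le m-r$, the ratio of binomial coefficients is $\prod_{i=0}^{r-1}(1-\frac{s}{m-i})\ge(1-\frac{s}{m-r+1})^r$. So $X_n\le e^L$ gives $1-V\ge e^{-L/r}(1-\frac s{m-r+1})$, and hence
\[
V\ \le\ \min\Big\{1,\frac{s}{m-r+1}\Big\}+\frac Lr .
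\]
This is trivially true if $s>m-r$. The choice $r=\lceil m/2\rceil$ gives (i). The minimum is at most $(s+r-1)/m$, so the choice $r=\lceil\sqrt{mL}\rceil$ gives (ii) when $L\le m$. For $L>m$, (ii) is trivial.

Now take $n=m+r$. The ratio is $\prod_{i=1}^r(1-\frac s{m+i})^{-1}\ge(1-\frac s{m+r})^{-r}$. So $X_n\le e^L$ gives $1-\frac{s}{m+r}\ge e^{-L/r}(1-V)$, and hence
\[
V\ \ge\ \frac{s}{m+r}-\frac Lr\ \ge\ \frac sm-\frac rm-\frac Lr .
\]
The choice $r=\lceil\sqrt{mL}\rceil$ gives (iii).
\end{proof}

Here $s$ is the number of margin violations plus the number of tight examples. It remains to count the latter.

\subsection{The number of tight examples}

In this subsection the pairs $(x_i,y_i)$ are fixed, with $\gm_*>0$ if $C=\infty$, and $b$ varies over $(0,\infty)^m$. We use a standard fact about semialgebraic sets, that is, finite unions of sets defined by finitely many polynomial equations and inequalities.

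\begin{theorem}[{\cite[Chapters 2 and 7]{vdd-98}}]\label{thm:tame}
A set defined by a first order formula in real polynomial inequalities is semialgebraic. Given an open semialgebraic set $U\subseteq\Reals^m$ and finitely many maps on $U$ with semialgebraic graphs, there is an open set $\Omega\subseteq U$, with $U\setminus\Omega$ of Lebesgue measure zero, on which all the maps are continuously differentiable.
\end{theorem}

Let $\alpha(b)$ be the optimum of~\eqref{eq:dual} of least Euclidean norm. Let $\ld(b)$ be the vector of kernel weights of the solution, with $\ld(b)=(1,0,\dots,0)$ if $w=0$. These maps are defined by first order formulas. So are the indicator vector of $J$ and the signs of the numbers $u_i-b_i$. Theorem~\ref{thm:tame} gives an open set $\Omega$ of full measure on which $\alpha$ and $\ld$ are continuously differentiable, and on which $J$, $T$ and these signs are locally constant.

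Let $\Phi(b)$ be the optimal value of~\eqref{eq:dual}. It is convex, and for all $b,b'$,
\[
\langle\alpha(b),b'-b\rangle\ \le\ \Phi(b')-\Phi(b)\ \le\ \langle\alpha(b'),b'-b\rangle .
\]
This has two consequences. First, $\alpha$ is monotone:
\begin{equation}\label{eq:mono}
\langle\alpha(b)-\alpha(b'),\,b-b'\rangle\ge0 .
\end{equation}
Second, $\alpha=\nabla\Phi$ on $\Omega$, so the Jacobian matrix $H=H(b)$ of $\alpha$ is symmetric and positive semidefinite there.

The next theorem shows that $H$ is large whenever there are many more tight examples than active kernels. The reason is that, apart from at most $d$ directions, a change in $b$ leaves the kernel weights fixed to first order. Define
\[
\psi(k,d)=\frac{(k-d)_+^2}{k}\quad(k\ge1),\qquad\psi(0,d)=0 .
\]

\begin{theorem}\label{thm:jac}
Let $b\in\Omega$ and $I\subseteq T$. Let $W$ be a diagonal matrix with non-negative entries such that $W_{ii}\ge R^2$ for all $i\in I$. Then
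\[
\det(\Id+HW)\ \ge\ 2^{\psi(|I|,d)} .
\]
\end{theorem}

\begin{proof}
Write $H_B$ for the principal submatrix of $H$ indexed by $B$. All principal minors of $H$ are non-negative, so
\begin{equation}\label{eq:minor}
\det(\Id+HW)=\sum_{B\subseteq\{1,\dots,m\}}\det(H_B)\prod_{i\in B}W_{ii}\ \ge\ \det(\Id+R^2H_I)\ \ge\ 1 .
\end{equation}
We may therefore assume that $r=|I|-d$ is positive. Then $T\neq\emptyset$, so $w\ne0$, and near $b$ the vector $\ld$ is supported on the fixed set $J$. Its derivative has rank at most $d$. Hence there is an $r$-dimensional space $E$ of vectors supported on $I$ along which the derivative of $\ld$ vanishes.

For $i\notin T$, (K2) shows that $\alpha_i$ is locally equal to $0$ or locally equal to $C$. So $He$ is supported on $T$ for every vector $e$. For $i\in T$, the identity $(Q^\ld\alpha)_i=b_i$ holds in a neighbourhood of $b$. Write $Q=Q^{\ld(b)}$ and differentiate this identity along a unit vector $e\in E$. We obtain
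\[
(QHe)_i=e_i\qquad\text{for all }i\in T .
\]
Both $e$ and $He$ are supported on $T$, so
\[
e^\top QHe=1,\qquad (He)^\top Q(He)=e^\top He .
\]
The Cauchy--Schwarz inequality for the positive semidefinite form $Q$ now gives
\begin{equation}\label{eq:cs}
1\ \le\ (e^\top Qe)\,(e^\top He).
\end{equation}

Choose an orthonormal basis $e^{(1)},\dots,e^{(r)}$ of $E$ that diagonalises the restriction of the quadratic form $H$ to $E$. Put $q_k=(e^{(k)})^\top Qe^{(k)}$. Then $q_k>0$ by~\eqref{eq:cs}, and $\sum_kq_k\le\operatorname{tr}Q_I\le R^2|I|$. We have
\begin{align*}
\det(\Id+R^2H_I)
&\ge\prod_{k=1}^r\Big(1+R^2(e^{(k)})^\top He^{(k)}\Big)\\
&\ge\prod_{k=1}^r\Big(1+\frac{R^2}{q_k}\Big)\\
&\ge\Big(1+\frac r{|I|}\Big)^r\ \ge\ 2^{r^2/|I|}.
\end{align*}
The first line uses eigenvalue interlacing, and the second uses~\eqref{eq:cs}. The third uses Jensen's inequality for the convex decreasing function $q\mapsto\ln(1+R^2/q)$, and then $1+a\ge2^a$ for $a\in[0,1]$. Combining this with~\eqref{eq:minor} proves the theorem.
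\end{proof}

By~\eqref{eq:mono}, the map $b\mapsto b+R^2\alpha(b)$ is injective. An injective map that moves points only a little cannot expand volume much on average. So the determinant above is rarely large, however many different active sets occur as $b$ varies. This observation replaces the union bound over kernels.

We call a density \emph{unimodal} if it is non-decreasing up to some point and non-increasing after it.

\begin{theorem}\label{thm:tight}
Fix the pairs $(x_i,y_i)$ and $L>0$.
\begin{itemize}
\item[(a)] Let $C<\infty$, and let the $b_i$ be independent with unimodal densities bounded by $\bar\rho$. Put $M=\frac32(R^2C\bar\rho\,m+L)$. Then with probability at least $1-e^{-L}$,
\[
|T|\ \le\ d+\sqrt{dM}+M .
\]
\item[(b)] Let $C=\infty$ and $\gm_*>0$, and let the $b_i$ be independent and uniform on $[1,1+\tau]$, where $0<\tau\le1$. Put $T_1=\{i\in T:b_i\le1+\tau/2\}$. Then with probability at least $1-e^{-L}$,
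\[
|T_1|\ \le\ 2d+\frac{12R^2}{\tau\gm_*^2}+\frac32L .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use the change of variables formula in the following form. If $\Psi$ is injective and continuously differentiable on an open set $U\subseteq\Reals^m$, and $g\ge0$ is measurable, then
\begin{equation}\label{eq:cov}
\int_U g(\Psi(a))\,|\det D\Psi(a)|\,da\ \le\ \int_{\Reals^m}g .
\end{equation}

(a) Let $\Psi(b)=b+R^2\alpha(b)$. It is injective by~\eqref{eq:mono}, and it increases each coordinate by an amount in $[0,h]$, where $h=R^2C$. Let $\rho_i$ be the density of $b_i$ and let $a_i$ be a mode. Define
\[
g_i(a)=\begin{cases}\rho_i(a)&\text{if }a<a_i,\\ \bar\rho&\text{if }a_i\le a\le a_i+h,\\ \rho_i(a-h)&\text{if }a>a_i+h.\end{cases}
\]
Then $\int g_i=1+h\bar\rho$, and unimodality gives $\rho_i(b_i)\le g_i(\Psi_i(b))$. Theorem~\ref{thm:jac} with $I=T$ and $W=R^2\,\Id$, followed by~\eqref{eq:cov}, yields
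\[
\EE\,2^{\psi(|T|,d)}\ \le\ \int_\Omega\prod_{i=1}^mg_i(\Psi_i(b))\,\det D\Psi(b)\,db\ \le\ (1+h\bar\rho)^m\ \le\ e^{R^2C\bar\rho\,m}.
\]
By Markov's inequality and $1/\ln2<3/2$, we have $\psi(|T|,d)\le M$ with probability at least $1-e^{-L}$. This says that $|T|\le d+\sqrt{M|T|}$. Solving the quadratic inequality gives $\sqrt{|T|}\le\sqrt d+\sqrt M$, and substituting this back proves (a).

(b) Write $b_i=G(\theta_i)$, where $G(\theta)=1+\tau(1-e^{-\theta})$ and the $\theta_i$ are independent standard exponential variables. Put $t=2R^2/\tau$ and $\Psi(\theta)=\theta+t\alpha(b)$. This maps $(0,\infty)^m$ into itself. If $\Psi(\theta)=\Psi(\theta')$, then~\eqref{eq:mono} gives
\[
\sum_i(\theta_i-\theta_i')\big(G(\theta_i)-G(\theta_i')\big)=-t\,\langle\alpha(b)-\alpha(b'),b-b'\rangle\le0 .
\]
Since $G$ is strictly increasing, $\theta=\theta'$. So $\Psi$ is injective.

When $b\in\Omega$, its Jacobian matrix is $\Id+HW$ with $W_{ii}=tG'(\theta_i)=t(1+\tau-b_i)$. This entry is at least $R^2$ for $i\in T_1$. Apply Theorem~\ref{thm:jac} with $I=T_1$, and~\eqref{eq:cov} with $g$ equal to the density $e^{-\sum_i\theta_i}$ on $(0,\infty)^m$. We obtain
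\[
\EE\Big[e^{-t\sum_i\alpha_i(b)}\;2^{\psi(|T_1|,d)}\Big]\ \le\ 1 .
\]
By (K2) and~\eqref{eq:kkt},
\[
\sum_i\alpha_i\ \le\ \sum_i\alpha_ib_i\ =\ \langle\alpha,u\rangle\ =\ \|w\|^2\ \le\ \frac{4}{\gm_*^2}.
\]
The last step holds because a function of margin $\gm_*$ in $\Fcon$, multiplied by $(1+\tau)/\gm_*$, is feasible. By Markov's inequality, with probability at least $1-e^{-L}$,
\[
\psi(|T_1|,d)\ \le\ \frac32\Big(\frac{8R^2}{\tau\gm_*^2}+L\Big).
\]
Finally, $\psi(k,d)\ge k-2d$ for all $k\ge0$.
\end{proof}

\subsection{Risk bounds for MKL}

We can now prove the main results. In each of them $d$ is the number of active kernels that is observed after training. It is not fixed or constrained in advance. We start with separable data.

\begin{theorem}\label{thm:hard}
Fix $\tau\in(0,1]$ and $\dt\in(0,1)$. Let $C=\infty$ and draw the target margins uniformly from $[1,1+\tau]$. For any base kernels and any distribution $\Dcal$, the following holds with probability at least $1-\dt$ over the sample and the targets. If $\gm_*>0$, then the solution $f$ satisfies
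\[
\err(f)\ \le\ \frac1m\left(16\,d+\frac{96R^2}{\tau\gm_*^2}+20\ln\frac3\dt\right).
\]
Moreover, the normalised classifier $f/\|w\|\in\Fcon$ has margin at least $\gm_*/(1+\tau)$ on the sample.
\end{theorem}

\begin{proof}
The last claim follows from $y_if(x_i)\ge1$ and $\|w\|\le(1+\tau)/\gm_*$.

Let $L=\ln(3/\dt)$. We may assume that $m\ge8L$, since otherwise the bound exceeds one. Call an example \emph{low} if $b\le1+\tau/2$, and let $m_1$ be the number of low examples. By Hoeffding's inequality, $m_1\ge m/4$ except with probability $e^{-m/8}\le\dt/3$.

Condition on which examples are low and on the values of all the others, and let the latter form $S_0$. The low examples are then iid, with $(x,y)\sim\Dcal$ and $b$ uniform on $[1,1+\tau/2]$. Apply Theorem~\ref{thm:count}(i) to them. When $\gm_*>0$ we have $s=|T_1|$ and $V\ge\err(f)$. Hence, outside two events of probability at most $\dt/3$ each, $\gm_*>0$ implies
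\[
\err(f)\ \le\ \frac{2(|T_1|+L)}{m_1}\ \le\ \frac{8(|T_1|+L)}{m}.
\]
Theorem~\ref{thm:tight}(b), applied conditionally on the pairs $(x_i,y_i)$, bounds $|T_1|$ outside a third event of probability at most $\dt/3$. Substituting that bound gives the result.
\end{proof}

For arbitrary data, fix $\gm>0$ and draw the targets from a density $\rho$ on $[0,\gm]$. Define
\[
\Acal_\rho(a)=\Pr_{b\sim\rho}(b\ge a),\qquad \herr^{\,b}(f)=\frac1m\big|\{i:y_if(x_i)<b_i\}\big| .
\]
For uniform $\rho$, the loss $\Acal_\rho$ is exactly the clipped hinge function $\Acal^\gm$ of~\cite{hsm-11}. For a fixed function $f$, the count $\herr^{\,b}(f)$ is an unbiased estimate of $\EE_\Dcal[\Acal_\rho(yf(x))]$. For every $f$ we have
\begin{equation}\label{eq:sandwich}
\err(f)\le\EE_\Dcal[\Acal_\rho(yf(x))],\qquad \herr^{\,b}(f)\le\herr^\gm(f).
\end{equation}

\begin{theorem}\label{thm:soft}
Fix $C<\infty$ and $\dt\in(0,1)$, and let $\rho$ be unimodal and bounded by $\bar\rho$. Put
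\[
L=\ln\frac3\dt,\qquad M=\frac32\big(R^2C\bar\rho\,m+L\big).
\]
For any base kernels and any distribution $\Dcal$, with probability at least $1-\dt$ over the sample and the targets, the generalisation gap $\Delta=\EE_\Dcal[\Acal_\rho(yf(x))]-\herr^{\,b}(f)$ of the solution satisfies
\begin{equation}\label{eq:gap}
-4\sqrt{\frac Lm}\ \le\ \Delta-\frac dm\ \le\ \frac{\sqrt{dM}+M}{m}+2\sqrt{\frac Lm}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:count} with $S_0$ empty. Then $V=\EE_\Dcal[\Acal_\rho(yf(x))]$ and $s=m\,\herr^{\,b}(f)+|T|$. By parts (ii) and (iii), with probability at least $1-2\dt/3$,
\[
\frac{|T|-1}{m}-2\sqrt{\frac Lm}\ \le\ \Delta\ \le\ \frac{|T|}m+2\sqrt{\frac Lm}.
\]
By Theorems~\ref{thm:basic}(a) and~\ref{thm:tight}(a), we have $d-1\le|T|\le d+\sqrt{dM}+M$ with probability at least $1-\dt/3$. Since $L>1$ we have $2/m\le2\sqrt{L/m}$, and~\eqref{eq:gap} follows.
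\end{proof}

The scale $C=1/(R\sqrt m)$ corresponds to learning in $\Fcon$. Indeed, comparing objective values in~\eqref{eq:primal} shows that $\frac1{\gm m}\sum_i(b_i-y_if(x_i))_+$ is then at most $R/(2\gm\sqrt m)$ plus the least empirical hinge loss, at margin $\gm$, of a function in $\Fcon$. For this choice we obtain a bound of the standard form.

\begin{corollary}\label{cor:additive}
Fix $\gm>0$ and $\dt\in(0,1)$. Let $C=1/(R\sqrt m)$ and draw the target margins uniformly from $[0,\gm]$. Then with probability at least $1-\dt$ the solution satisfies
\[
\err(f)\ \le\ \herr^\gm(f)+\frac{2R}{\gm\sqrt m}+\frac{2d}{m}+4\sqrt{\frac{\ln(3/\dt)}{m}} .
\]
\end{corollary}

\begin{proof}
Here $\bar\rho=1/\gm$, so $M=\frac32(R\sqrt m/\gm+L)$. Since $\sqrt{dM}\le d+M/4$, inequality~\eqref{eq:gap} gives
\[
\Delta\ \le\ \frac{2d}m+\frac{15}8\Big(\frac R{\gm\sqrt m}+\frac Lm\Big)+2\sqrt{\frac Lm}.
\]
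We may assume that $L\le m$, so that $L/m\le\sqrt{L/m}$. Now use~\eqref{eq:sandwich}.
\end{proof}

In regression the outputs already supply the randomness, so the usual optimisation problem can be left as it is.

\begin{theorem}\label{thm:reg}
Let $\Dcal$ be a distribution on $\Xcal\times\Reals$ such that, given $x$, the output $y$ has a unimodal density bounded by $\bar\rho$. Fix $\epsilon>0$, $C<\infty$ and $\dt\in(0,1)$. Let $f=f_w$ minimise
\[
\frac12\|w\|^2+C\sum_{i=1}^m\big(|y_i-f_w(x_i)|-\epsilon\big)_+ ,
\]
with ties broken as in Definition~\ref{def:mkl}. Then~\eqref{eq:gap} holds with probability at least $1-\dt$, where $L=\ln(3/\dt)$, $M=\frac32(2R^2C\bar\rho\,m+L)$ and
\[
\Delta=\Pr_\Dcal\big(|y-f(x)|\ge\epsilon\big)-\frac1m\big|\{i:|y_i-f(x_i)|>\epsilon\}\big| .
\]
\end{theorem}

\begin{proof}
Let $Q_j$ be the kernel matrix of $\kappa_j$, let $u_i=f(x_i)$, and let $T=\{i:|y_i-u_i|=\epsilon\}$. The dual problem is to maximise $\langle\alpha,y\rangle-\epsilon\|\alpha\|_1-\frac12\max_j\alpha^\top Q_j\alpha$ over $[-C,C]^m$. Condition (K1) is unchanged, with $v_j=\sum_i\alpha_i\phi_j(x_i)$. Condition (K2) now says that $\alpha_i/C$ is a subgradient of $a\mapsto(|a|-\epsilon)_+$ at $y_i-u_i$. For fixed $\alpha$ this confines each $u_i$ to a closed interval. It also forces $\alpha_i=0$ if $|y_i-u_i|<\epsilon$, and $\alpha_i=C\operatorname{sign}(y_i-u_i)$ if $|y_i-u_i|>\epsilon$. Hence the proofs of Theorems~\ref{thm:basic} and~\ref{thm:count} apply, with $|y-f(x)|\ge\epsilon$ in place of $yf(x)\le b$.

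Now fix the inputs and let $y\in\Reals^m$ play the role of $b$. The dual objective is linear in $y$, so~\eqref{eq:mono} holds and $H$ is symmetric and positive semidefinite. Choose $\Omega$ so that the signs of $y_i-u_i\pm\epsilon$ are locally constant, and remove the null set on which some $|y_i|=\epsilon$. Then $T\ne\emptyset$ again implies $w\ne0$. For $i\in T$ we have $(Q^\ld\alpha)_i=y_i\pm\epsilon$ with a locally constant sign, and for $i\notin T$ the variable $\alpha_i$ is locally constant. So the proof of Theorem~\ref{thm:jac} applies unchanged.

In the proof of Theorem~\ref{thm:tight}(a), take $\Psi_i(y)=y_i+R^2(\alpha_i(y)+C)$ and $h=2R^2C$. This gives the stated value of $M$, and we conclude as in Theorem~\ref{thm:soft}.
\end{proof}

\subsection{Tightness of the bounds}

Each term in Theorem~\ref{thm:hard} is needed, for fixed $\tau$. Let $\Xcal$ have $n$ points, where $2\le n\le m$, and let the label be an arbitrary function of the input. By~\cite{ehkv-89}, every learning algorithm has error of order at least $n/m$, with constant probability, for some distribution of this kind. If the base kernels are $h(x)h(x')$ for all $h:\Xcal\to\{-1,+1\}$, then $R=\gm_*=1$. Also $d\le|T|+1\le n+1$, because the targets are almost surely distinct. If instead the only kernel is the identity kernel on $\Xcal$, then $d=1$ and $R^2/\gm_*^2\le n$. So neither $d$ nor $R^2/\gm_*^2$ can be replaced by a term of smaller order. The confidence term is needed by the usual two point argument.

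The term $R^2C\bar\rho$ in Theorem~\ref{thm:soft} is also attained by a single kernel. Take $R^2$ times the identity kernel, an input distribution without atoms, uniform $\rho$, and $R^2C\le\gm$. Then $f$ vanishes off the sample and $y_if(x_i)=\min\{b_i,R^2C\}$, so $\EE\Delta=R^2C/\gm=R^2C\bar\rho$.

Next we show that in classification the randomisation cannot be omitted.

\begin{theorem}\label{thm:needed}
For all $1\le n\le m$ there are $p=2^{n+1}-1$ kernels with $R=1$, and a distribution $\Dcal$, with the following property. When $C=\infty$ and all $b_i=1$, every sample has $\gm_*\ge1/2$, the minimiser of~\eqref{eq:primal} is unique, and $d=1$, but
\[
\EE\,\err(f)\ \ge\ \frac n{4m}\ =\ \frac{\log_2(p+1)-1}{4m}.
\]
\end{theorem}

\begin{proof}
Let $\Xcal=\{0,1,\dots,n\}$ and let all labels be $+1$. Give each of $1,\dots,n$ probability $1/(2m)$, and give the remaining mass to $0$. Put $c_k=1-k/(2n+2)$. For $1\le k\le n+1$ we have $\frac12\le c_k<1$, the sequence $c_k$ is strictly decreasing, and $kc_k$ is strictly increasing. For each non-empty $B\subseteq\Xcal$, take the kernel with the scalar feature $\phi_B=c_{|B|}\mathbf 1_B$.

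Let $B_*$ be the set of inputs in the sample and let $k=|B_*|$. Choose $\alpha\ge0$ so that the copies of each point of $B_*$ have total weight $1/(kc_k^2)$. Then $v_B=c_{|B|}|B\cap B_*|/(kc_k^2)$, which is maximised only at $B=B_*$. Conditions (K1) and (K2) hold with $f=\mathbf 1_{B_*}$, and (K1) shows that there is no other minimiser. Thus $d=1$ and $\gm_*=c_k\ge1/2$. Every unseen point is an error, and each of $1,\dots,n$ is unseen with probability $(1-\frac1{2m})^m\ge\frac12$.
\end{proof}

For $n=m$ the expected error is at least $1/4$, so Theorem~\ref{thm:hard} has no analogue for equal targets. Nor does Corollary~\ref{cor:additive}. With all $b_i=\gm\le1$, the pair $(\gm w,\gm\alpha)$ satisfies (K1) and (K2) for $C=1/\sqrt m$ as soon as $k\ge4\sqrt m$. For $n=m$ this has probability tending to one, and the solution $\gm\mathbf 1_{B_*}$ has no margin errors.

Finally, one might worry that random targets make $d$ so large that nothing is gained. The integration by parts used to compute degrees of freedom~\cite{s-81,zht-07} shows that, for a smooth density, $d/m$ is on average at most of the order of the multiplicative term in~\cite{hsm-11}.

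\begin{theorem}\label{thm:worst}
Let $p\ge2$ and $C<\infty$, and let $\rho(b)=\frac2\gm\sin^2(\pi b/\gm)$ on $[0,\gm]$. For every sample, taking expectations over the targets,
\[
\frac{\EE\,d}{m}\ \le\ \frac1m+\frac{15R\sqrt{\EE\|w\|^2}}{\gm}\sqrt{\frac{\lceil\ln p\rceil}{m}} .
\]
\end{theorem}

\begin{proof}
We first check that $u_i$ is non-decreasing in $b_i$. Let $b$ and $b'$ differ only in that $b_i<b_i'$. Let $F,F'$ be the two objectives and $w,w'$ the two solutions, and suppose that $u_i>u_i'$. The function $a\mapsto(b_i'-a)_+-(b_i-a)_+$ is non-increasing, so $F'(w)+F(w')\le F'(w')+F(w)$. Hence $w$ and $w'$ both minimise both objectives. The lexicographic rule gives $w=w'$, which is a contradiction.

Put $\zeta_i=-\rho'(b_i)/\rho(b_i)$. These variables are independent and symmetric, with $\EE\zeta_i^2=4\pi^2/\gm^2$. Fix all the targets except $b_i$. The monotone function $u_i$ has derivative one almost everywhere on $\{u_i=b_i\}$, and $\rho$ vanishes at $0$ and $\gm$. Therefore $\Pr(i\in T)\le\int\rho\,du_i=\EE[\zeta_iu_i]$. Averaging over the other targets and summing over $i$ gives
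\[
\EE|T|\ \le\ \EE\big[\|w\|\,Z\big],\qquad Z=\max_j\Big\|\sum_i\zeta_iy_i\phi_j(x_i)\Big\|_2 .
\]
For Rademacher variables $\sigma_i$, Hilbert space vectors $a_i$ and $q\ge1$, the Khintchine--Kahane inequality states that $(\EE\|\sum_i\sigma_ia_i\|_2^{2q})^{1/q}\le(2q-1)\sum_i\|a_i\|_2^2$. Condition on the $|\zeta_i|$, bound the maximum of the $2q$th powers by their sum, and take $q=\lceil\ln p\rceil$. This gives
\[
\EE Z^2\ \le\ p^{1/q}(2q-1)R^2\sum_i\EE\zeta_i^2\ \le\ \frac{8e\pi^2qR^2m}{\gm^2}.
\]
The claim follows from the Cauchy--Schwarz inequality, $8e\pi^2<15^2$ and Theorem~\ref{thm:basic}(a).
\end{proof}

\section{Discussion}

For kernels bounded by $R^2$, the bound stated in~\cite{hs-11} and withdrawn in~\cite{hsm-11} reads
\[
\err(f)\ \le\ \herr^\gm(f)+\frac{2R}{\gm\sqrt m}+5\sqrt{\frac{\ln((p+3)/\dt)}{2m}} ,
\]
and its correction contains the term $\gm^{-1}\sqrt{8\ln(p)/m}$. Corollary~\ref{cor:additive} has the margin term of the withdrawn bound, with the same constant. It does not involve $p$, and $d/m$ appears outside the square root, so up to $R\sqrt m/\gm$ active kernels cost no more than the margin term itself. Theorem~\ref{thm:soft} shows that the cost $d/m$ is really incurred, for every distribution and every family of base kernels. By Theorem~\ref{thm:worst}, the multiplicative term can be read as a worst case estimate of this cost, evaluated at the normalised margin $\gm/\|w\|$.

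Earlier additive bounds all involve the size of the kernel family. The bound of Srebro and Ben-David~\cite{sbd-06} has order $\sqrt{(p+R^2/\gm^2)/m}$ up to logarithmic factors. Theorem~2 of~\cite{hs-11} contains $d\ln p$, and the oracle inequalities for sparse targets in~\cite{ky-10,ss-13} also pay $\ln p$ for each relevant kernel. Maurer and Pontil~\cite{mp-12} allow countably many kernels under a summability condition, with the logarithm of their total size in place of $\ln p$.

The difference can be as large as possible. Add the constant kernel $1$ to the family of Theorem~\ref{thm:needed} with $n=m$. Then $\ln p$ has order $m$, and $\Fcon$ contains classifiers with one active kernel, margin at least $1/2$ and constant error. Yet the hard margin solution uses only the constant kernel, since all other features are smaller than one, and Theorem~\ref{thm:hard} certifies an error of order $1/m$.

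For $p=1$ and fixed $\tau$, Theorem~\ref{thm:hard} has the optimal order recently proved by Hanneke and Kontorovich~\cite{hk-26} for the ordinary support vector machine, with equal targets and by a different method. The radius--margin quantity has long been used to choose kernels~\cite{cvbm-02}. Theorem~\ref{thm:needed} shows that it is no longer a risk bound once the kernel has been optimised, even if only one kernel is selected. Theorem~\ref{thm:hard} shows that random targets and the extra term $d$ restore it.

Several ingredients come from earlier work. The passage from critical examples to risk is due to the literature on stable compression and scenario optimisation~\cite{bhmz-20,cg-23}. For kernels of rank one it is enough on its own, since $d$ scalar features almost surely cannot meet more than $d$ random targets exactly. Active variables are known to measure the degrees of freedom of the Lasso in Gaussian regression with a fixed design~\cite{zht-07}, and the corresponding formula for the group Lasso is obtained by differentiating optimality conditions~\cite{vdfpd-17}. Gibbs, Cherian and Cand\`es~\cite{gcc-23} use a continuous output distribution to limit the number of interpolated points in quantile regression over a fixed function class. A change of variables between a random perturbation and an optimiser also underlies objective perturbation in differential privacy~\cite{cms-11}. To our knowledge, the new elements are Theorems~\ref{thm:jac} and~\ref{thm:tight} and the risk bounds that follow from them.

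Our bounds apply to the exact solution of~\eqref{eq:primal}, with the parameters fixed before the sample is seen. They do not hold uniformly over $\Fcon$, and they do not promise that $d$ will be small. The lower bound in Theorem~\ref{thm:soft} concerns the margin loss, while for the classification error we obtain upper bounds only. We leave open how accurately~\eqref{eq:primal} must be solved for the same conclusions to hold.

\end{document}
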